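# Estimating shared subspace by least squares: a fourth-order error floor that does not depend on the loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The JIVE model splits each of $K$ noisy $n\times d$ matrices into a shared and a unique low-rank component. Yang and Ma's guarantee for the spectral method AJIVE contains a term, of second order in the noise level $\sigma$, that does not decrease with $K$. They also found a fourth-order lower bound for an estimator that is handed the true subspace. We ask which estimators this fourth-order term governs.

We first show that it is the error floor of the original least-squares JIVE estimator, which uses no oracle. For bounded ranks and condition number, we prove a finite-sample risk bound for every $K$ and every misalignment $\theta$. Its floor is $\sigma^4nd/(\theta\sigma_{\min}^4)$, and we identify the direction and leading constant of the error. We then show that the floor is universal. As $\sigma\to0$, every monotone loss of the residual singular values has the same limiting error, constant included. This covers the nuclear norm, the operator norm and over-specified ranks. Finally, we compute the high-dimensional limit of the least-squares criterion at all noise levels. Below the spectral threshold, it is the criterion of stacked SVD.

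## 1 Introduction

A basic task in data integration is to find the directions that several data matrices have in common. In the Joint and Individual Variation Explained (JIVE) model of Lock et al. [LHMN13], one observes
$$
A_k=U^\star V_k^\top+U_kW_k^\top+E_k\in\mathbb R^{n\times d_k},\qquad 1\le k\le K, \tag{1}
$$
and seeks the shared subspace $\mathrm{col}(U^\star)$. Lock et al. fit (1) by least squares. AJIVE [FJHM18] is a later and cheaper spectral alternative.

Let $\varepsilon$ be the subspace error from a single matrix, and suppose for now that $d_k\asymp n$. Yang and Ma [YM25] proved an upper bound for AJIVE that levels off at $\varepsilon^2/\theta$ as $K$ grows, where $\theta$ measures the misalignment of the unique subspaces. They also showed that one step of alternating least squares, started at the truth, can incur an error of order $\varepsilon^4$. Two questions arise.

- **Is the fourth order attainable?** The oracle result is a lower bound for a single step, and it does not involve $\theta$. It does not say where the least-squares solution lies.
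- **Is the squared loss responsible?** One could measure the residual in another norm. One could also fit extra unique components, to absorb what the fitted ones leave behind.

**Our contributions.** The answers are yes and no, respectively.

- *Performance guarantees for least squares.* Every global minimizer has floor $O(\varepsilon^4/\theta)$, with an explicit leading term, and this order is attained (Theorem 1 and Corollary 1). No condition links the noise to $\theta$.
- *Universality.* The leading term is the same for all monotone losses of the residual singular values (Theorem 2).
- *Low signal-to-noise ratio (SNR).* In high dimensions, least squares minimizes the noiseless criterion minus an explicit reward for weak unique components (Theorem 3).

### 1.1 Related work

**JIVE.** Li and Lyu [LL25] sharpened the analysis of AJIVE. They showed that its floor disappears for orthogonal or sign-symmetric loadings, and that a floor of order $\varepsilon^2$ does occur for aligned loadings. Song, Yang and Ma [SYM26] constructed a bias-corrected estimator that is minimax optimal for $K=2$. Shi and Al Kontar [SK24] studied the least-squares objective in covariance form, with a perturbation bound that does not decrease with $K$. For many matrices with arbitrary loadings, the best floor we know of in the literature is $\varepsilon^2/\theta$.

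**Spiked matrices and incidental parameters.** The floor is an incidental parameter bias [NS48], as [YM25] point out. Its coefficient appears in the spike location formula of [BGN12] and, for equal singular values, in the fourth-order expansion of [YM25]. Our Lemma 2 is a finite-sample version for unequal singular values and any aspect ratio. Its proof begins with one step of the band reduction used in [BV16]. The closest analogue of Theorem 2 that we know is due to Moon and Weidner [MW15]. They showed that over-specifying the number of factors in a large panel regression does not change the limit law of least squares.

**Notation.** We write $\|\cdot\|$ for the spectral or Euclidean norm, $P_F$ for the projector onto $\mathrm{col}(F)$, and $P^\perp=I-P$. The vector of singular values is $\mathrm{sv}(B)=(\sigma_1(B),\sigma_2(B),\dots)$, and $\mathrm{Tail}_s(B)=\sum_{i>s}\sigma_i^2(B)$. The matrix $\mathrm{diag}(x)$ is padded with zeros as needed, and $\mathrm{avg}_k=K^{-1}\sum_k$.

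## 2 Background

### 2.1 Observation model

In (1), $[U^\star,U_k]$ has $m_k=r+r_k<n$ orthonormal columns, with $r,r_k\ge1$. The noise entries are independent $N(0,\sigma^2)$. The signal $A_k^\star=A_k-E_k$ is deterministic and has rank $m_k$, and $P_k$ projects onto its column space. As in [YM25], we assume $\theta$-misalignment:
$$\|\mathrm{avg}_k\,U_kU_k^\top\|\le1-\theta,\qquad\theta>0.$$
All nonzero singular values of the signals lie in $[\sigma_{\min},\sigma_{\max}]$. Set $\kappa=\sigma_{\max}/\sigma_{\min}$, $m=\max_km_k$, $d=\max_kd_k$, and
$$
\tau^2=\frac{\sigma^2}{\sigma_{\min}^2}+\frac{\sigma^4d}{\sigma_{\min}^4},\qquad \varepsilon=\tau\sqrt n,\qquad b=\frac{\sigma^4nd}{\sigma_{\min}^4}.
$$
Unless stated otherwise, constants $c,C>0$ depend only on $m$ and $\kappa$.

### 2.2 Least-squares JIVE

Fix a candidate shared basis $U$. Minimizing the squared error over all other parameters leaves
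$$
L(U)=\mathrm{avg}_k\,\mathrm{Tail}_{r_k}(P_U^\perp A_k).
$$
Let $\widehat U$ be any measurable global minimizer over orthonormal $n\times r$ matrices. This is the maximum likelihood estimator, and it does not use $\sigma$.

To describe its bias, let $\mathcal T=\{\Delta\in\mathbb R^{n\times r}:U^{\star\top}\Delta=0\}$, $p_k=n-m_k$ and $q_k=d_k-r_k$. Define
$$
S_k=V_k^\top P_{W_k}^\perp V_k,\qquad \beta_k=U_k(W_k^\top W_k)^{-2}W_k^\top V_k,
$$
$$
\mathcal H\Delta=\mathrm{avg}_k\,P_k^\perp\Delta S_k,\qquad \beta=\sigma^4\,\mathrm{avg}_k\,p_kq_k\beta_k .
$$
Put $t(\Delta)^2=\mathrm{avg}_k\|P_k^\perp\Delta\|_{\mathrm F}^2$. The matrix $S_k$ is a Schur complement of the Gram matrix of $[V_k,W_k]$, so $S_k\succeq\sigma_{\min}^2I$. Hence
$$
\theta\|\Delta\|_{\mathrm F}^2\le t(\Delta)^2\le\langle\Delta,\mathcal H\Delta\rangle/\sigma_{\min}^2\qquad(\Delta\in\mathcal T). \tag{2}
$$
Thus $\mathcal H$ is invertible on $\mathcal T$, and we may set
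$$
\Delta^\flat=\mathcal H^{-1}\beta,\qquad \Omega=\Delta^\flat U^{\star\top}+U^\star\Delta^{\flat\top}. \tag{3}
$$
These satisfy $\|\Omega\|=\|\Delta^\flat\|\le Cb/\theta$.

## 3 Performance guarantees of least-squares JIVE

The following theorem is proved in Appendix B.

**Theorem 1.** *Suppose $\varepsilon\le c$ for a small enough constant $c$, and let*
$$
\mathcal E=\tau\sqrt{\frac nK+\frac1{K\theta}}+\frac{\varepsilon^2}{\theta}\Big(\frac1{\sqrt{nK}}+\frac1K\Big).
$$
*Then, for all $K$ and $\theta$,*
$$
\mathbb E\|\widehat U\widehat U^\top-U^\star U^{\star\top}\|\le C\Big(\mathcal E+\frac b\theta\Big). \tag{4}
$$
*More precisely,*
$$
\mathbb E\|\widehat U\widehat U^\top-U^\star U^{\star\top}-\Omega\|\le C\Big(\mathcal E+\sqrt{\frac{\mathcal Eb}\theta}+\frac b\theta\sqrt{\varepsilon+\frac b\theta}\Big). \tag{5}
$$

**Comparison with AJIVE.** When $d\asymp n$ we have $b\asymp\varepsilon^4$. With enough matrices, least squares is therefore accurate once $\theta\gg\varepsilon^4$. The AJIVE guarantees in [YM25, LL25] require $\theta\gtrsim\varepsilon^2$.

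If also $\theta\asymp1$, the bound (4) reads $\varepsilon/\sqrt K+\varepsilon^4$. Additional matrices then help up to $K\asymp\varepsilon^{-6}$, compared with $K\asymp\varepsilon^{-2}$ for AJIVE in the worst case. In general $b/\varepsilon^2=\sigma^2d/(\sigma_{\min}^2+\sigma^2d)$, so the advantage fades for very wide matrices.

**The terms that decrease with $K$.** The first term of $\mathcal E$ matches the minimax lower bound of [YM25, Theorem 5], under its rank and dimension conditions. The term $\varepsilon^2/(\theta\sqrt{nK})$ is unavoidable at $K=2$ [SYM26]. We do not claim that $\varepsilon^2/(K\theta)$ is sharp. It is dominated by the other terms if $K\ge n$, or if $\theta\gtrsim\varepsilon/\sqrt K$ as assumed in [YM25].

**Tightness of the floor.** The hard instance of [YM25] shows that $b/\theta$ cannot be improved for this estimator.

**Corollary 1.** *Let $r_k=r$, $d_k=d\ge2r$, $n\ge3r$, $\theta\le1/2$ and $\varepsilon\le c$. For all large enough even $K$, the worst-case risk of $\widehat U$ over $\theta$-misaligned signals with $\kappa=2$ is of order $\min\{1,b/\theta\}$.*

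*Proof.* The upper bound follows from (4), since $\mathcal E\to0$. For the lower bound, take $U_k=\sqrt{1-\theta}Z_1+(-1)^k\sqrt\theta Z_2$ with $[U^\star,Z_1,Z_2]$ orthonormal. Take $V_k^\top V_k=W_k^\top W_k=a^2I$ and $V_k^\top W_k=0.6a^2I$, where $0.4a^2=\sigma_{\min}^2$. Then $S_k=0.64a^2I$, and
$$
\Delta^\flat=\frac3{20}\cdot\frac{\sigma^4(n-2r)(d-r)}{\sigma_{\min}^4}\cdot\frac{\sqrt{1-\theta}}{\theta}\,Z_1 .
$$
If $\theta\ge C_1b$ for a large constant $C_1$, then (5) gives the claim. Otherwise, use the instance with misalignment $C_1b$, which is also $\theta$-misaligned. ∎

## 4 Universality of the error floor

In this section $r_k=s$ and $d_k=d$ for all $k$. Write $p=n-r-s$, $q=d-s$ and $\nu=\min\{p,q\}$.

**Definition 1.** A function $h$ on $\{z_1\ge\dots\ge z_\nu\ge0\}$ is a *monotone loss* if it is continuous and nonconstant, and is $C^1$ in the interior with nonnegative partial derivatives bounded by a polynomial.

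For $B$ of size $(s+p)\times(s+q)$, set $\tilde h(B)=h(\sigma_{s+1}(B),\dots,\sigma_{s+\nu}(B))$. With $U_\perp$ an orthonormal complement of $U$, define
$$
L_h(U)=\mathrm{avg}_k\,\tilde h(U_\perp^\top A_k/\sigma).
$$
Examples are least squares $\sum z_j^2$, the nuclear norm $\sum z_j$, the operator norm $z_1$, and the nonconvex loss $\sum\log(1+z_j^2)$. Least squares with unique ranks over-specified by $e<\nu$ corresponds to $\sum_{j>e}z_j^2$.

Suppose the $K$ matrices are replicated indefinitely with fresh noise. By the uniform law of large numbers, the minimizers of the pooled criterion almost surely accumulate only at minimizers of $\mathbb EL_h$. Appendix C locates these.

**Theorem 2.** *Fix the signals and a monotone loss $h$. Let $U_\sigma$ be any global minimizer of $\mathbb EL_h$. Then, as $\sigma\to0$,*
$$
U_\sigma U_\sigma^\top-U^\star U^{\star\top}=\Omega+o(\sigma^4),
$$
*where $\Omega$ is given by (3) and does not depend on $h$.*

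The theorem applies even to over-specification by $e\ge r$. In that case the noiseless criterion is identically zero, and it is the noise that singles out the shared subspace.

**Why the loss drops out.** Here is the intuition. Let $x_1\ge x_2\ge\cdots$ be the singular values of $P_U^\perp A_k^\star$. For $U$ near $U^\star$, the residual spectrum resembles that of pure $p\times q$ noise with variance
$$
\sigma^2+\frac1{pq}\sum_{i>s}x_i^2-\sigma^4\sum_{i\le s}x_i^{-2}.
$$
A misfit raises this variance. A weak unique component lowers it, because its fit absorbs more noise. Every monotone loss responds to this one number. Hence every such loss accepts the same misfit in exchange for weakening the unique components.

## 5 Least squares at low SNR

The same trade-off describes least squares at any noise level. Put $\pi_\lambda(x)=\lambda^2/x^2$ if $x^2\ge\lambda$, and $\pi_\lambda(x)=2\lambda-x^2$ otherwise. Define
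$$
L^{(\lambda)}(U)=\mathrm{avg}_k\Big[\mathrm{Tail}_s(P_U^\perp A_k^\star)-\sum_{i\le s}\pi_\lambda\big(\sigma_i(P_U^\perp A_k^\star)\big)\Big].
$$

**Theorem 3.** *Let $r$ and $r_k=s$ be fixed, let $d_k=d$, and let $\sigma_{\max}$ be bounded. Suppose $n,K\to\infty$, $d/n\to\gamma\in(0,\infty)$ and $\sigma^2\sqrt{nd}\to\lambda\in(0,\infty)$. Then, in probability,*
$$
\sup_U\big|L(U)-L(U^\star)-L^{(\lambda)}(U)+L^{(\lambda)}(U^\star)\big|\to0 .
$$

The proof is in Appendix D. When $\sigma_{\max}^2\le\lambda$, we get $L^{(\lambda)}(U)=\mathrm{avg}_k\|P_U^\perp A_k^\star\|_{\mathrm F}^2-2s\lambda$. This is the criterion of noiseless stacked SVD, which [YM25] show can select the wrong subspace.

## 6 Discussion

The fourth-order term in the oracle analysis of [YM25], amplified by $1/\theta$, is the floor of least-squares JIVE and of all its monotone variants. These results concern a class of estimators and are not information-theoretic lower bounds.

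Three limitations remain. The constants in Theorem 1 depend on the ranks and on $\kappa$. Theorem 2 keeps the dimensions fixed. We also study global minimizers, and do not prove that alternating minimization reaches them.

## References

[BGN12] F. Benaych-Georges and R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.* 111, 2012.

[BV16] A. Bloemendal and B. Virág. Limits of spiked random matrices II. *Ann. Probab.* 44, 2016.

[FJHM18] Q. Feng, M. Jiang, J. Hannig and J. S. Marron. Angle-based joint and individual variation explained. *J. Multivariate Anal.* 166, 2018.

[KR80] S. Karlin and Y. Rinott. Classes of orderings of measures and related correlation inequalities I. *J. Multivariate Anal.* 10, 1980.

[LHMN13] E. F. Lock, K. A. Hoadley, J. S. Marron and A. B. Nobel. Joint and individual variation explained (JIVE) for integrated analysis of multiple data types. *Ann. Appl. Stat.* 7, 2013.

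[LL25] J. Li and Z. Lyu. Spectral joint subspace estimation for heterogeneous multi-view data: geometry and reweighting. arXiv:2512.02866.

[MW15] H. R. Moon and M. Weidner. Linear regression for panel with unknown number of factors as interactive fixed effects. *Econometrica* 83, 2015.

[NS48] J. Neyman and E. L. Scott. Consistent estimates based on partially consistent observations. *Econometrica* 16, 1948.

[PO80] M. D. Perlman and I. Olkin. Unbiasedness of invariant tests for MANOVA and other multivariate problems. *Ann. Statist.* 8, 1980.

[SK24] N. Shi and R. Al Kontar. Personalized PCA: decoupling shared and unique features. *J. Mach. Learn. Res.* 25, 2024.

[SYM26] X. Song, Y. Yang and C. Ma. Bias-corrected subspace intersection: minimax-optimal shared subspace estimation in multi-view data. arXiv:2609.05617.

[Ver18] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

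[YM25] Y. Yang and C. Ma. Estimating shared subspace with AJIVE: the power and limitation of multiple data matrices. arXiv:2501.09336.

## A Preliminaries

In Appendices A–C we scale so that $\sigma_{\min}=1$.

### A.1 Deterministic facts

Let $F$ be an $n\times r$ matrix of full rank, and let $\Pi$ range over projectors of rank $m_k$. Then
$$
\mathrm{Tail}_{r_k}(P_F^\perp A)=\|A\|_{\mathrm F}^2-\max_{\Pi\succeq P_F}\mathrm{tr}(\Pi AA^\top). \tag{6}
$$
We have $A_k^\star A_k^{\star\top}\succeq P_k$ and $\mathrm{tr}(\Pi^\perp P_k)=\mathrm{tr}(P_k^\perp\Pi)$. So for orthonormal $F$,
$$
\mathrm{Tail}_{r_k}(P_F^\perp A_k^\star)\ge\|P_k^\perp F\|_{\mathrm F}^2. \tag{7}
$$
Some orthogonal $O$ with $\|O-I\|\le\sqrt2\|P_F-P_{F'}\|$ maps $\mathrm{col}(F)$ to $\mathrm{col}(F')$. Conjugating $\Pi$ by $O$ shows that, for symmetric $N$,
$$
\Big|\max_{\Pi\succeq P_F}\mathrm{tr}(\Pi N)-\max_{\Pi\succeq P_{F'}}\mathrm{tr}(\Pi N)\Big|\le3m\|N\|\,\|P_F-P_{F'}\|. \tag{8}
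$$
Note also that $\|P_F-P_{U^\star}\|=\|P_F^\perp U^\star\|\le\|F-U^\star\|$.

By interlacing, the $r_k$ largest singular values of $P_F^\perp A_k^\star$ lie in $[1,\kappa]$. Let $w_k(F)$ be the sum of their inverse squares. For $F=U^\star+\Delta$ with small $\Delta\in\mathcal T$,
$$
P_F^\perp A_k^\star=U_kW_k^\top-\Delta V_k^\top-U^\star\Delta^\top U_kW_k^\top+O(\|\Delta\|^2).
$$
At $U_kW_k^\top$, the projection normal to the manifold of rank-$r_k$ matrices is $Y\mapsto P_{U_k}^\perp YP_{W_k}^\perp$. The gradient of $\sum_{i\le r_k}\sigma_i^{-2}$ there is $-2U_k(W_k^\top W_k)^{-2}W_k^\top$. Therefore
$$
\mathrm{Tail}_{r_k}(P_F^\perp A_k^\star)=\langle\Delta,P_k^\perp\Delta S_k\rangle+O(\|\Delta\|^3),\qquad
w_k(F)-w_k(U^\star)=2\langle\beta_k,\Delta\rangle+O(\|\Delta\|^2). \tag{9}
$$
The constants are free of $n$ and $d$, since the computation takes place in subspaces of dimension at most $2m$.

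### A.2 Noise bounds

Let $M_k=A_kA_k^\top-A_k^\star A_k^{\star\top}-d_k\sigma^2I$, and suppose $\varepsilon\le c$. By [Ver18, Theorems 4.4.5 and 4.6.1], with probability at least $1-Ce^{-u}$,
$$\|M_k\|\le C\big(\tau\sqrt{n+u}+\tau^2(n+u)\big).$$
Consequently,
$$
\mathbb E\|M_k\|^2\le C\varepsilon^2,\qquad \mathbb P(\|M_k\|>\eta)\le Ce^{-c/\tau^2}\le C(\varepsilon b)^2 \tag{10}
$$
for any fixed $\eta>0$, with constants also depending on $\eta$. The last step uses $\tau\le\varepsilon$ and $\tau^4\le4b$.

### A.3 Expected residual of a noisy low-rank matrix

Let $B=\mathrm{diag}(x)+\sigma G$ have size $(s+p)\times(s+q)$, where $x\in\mathbb R^s$ and $G$ is standard Gaussian. Let $B_1$ be its first $s$ rows and $B_{11}$ its leading $s\times s$ block. Put $T=(B_1B_1^\top)^{1/2}$, and complete $O_1=B_1^\top T^{-1}$ to an orthogonal matrix $O=[O_1,O_2]$ depending only on $B_1$. Then
$$
BO=\begin{bmatrix}T&0\\N_1&N_2\end{bmatrix},
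$$
where $N_1\in\mathbb R^{p\times s}$ and $N_2\in\mathbb R^{p\times q}$ have i.i.d. $N(0,\sigma^2)$ entries, independent of $B_1$.

Let $(\mu_j,u_j,v_j)$, $j\le\nu$, be the $(s+j)$-th singular triple of $BO$. A second subscript $1$ denotes the first $s$ coordinates, and $2$ denotes the rest.

**Lemma 1.** *Let $h$ be a monotone loss, and put $\Psi=\sum_j\mu_j^{-1}\partial_jh(\mu)\,v_{j,1}v_{j,1}^\top$. If an event $\mathcal G$ is invariant under $N_2\mapsto-N_2$, then*
$$
\partial_{x_i}\mathbb E\tilde h(B)=\mathbb E\big[1_{\mathcal G}(T\Psi T^{-1}B_{11})_{ii}\big]+\mathbb E\big[1_{\mathcal G^c}(\nabla\tilde h(B))_{ii}\big].
$$

*Proof.* The function $\tilde h$ is locally Lipschitz with polynomially bounded gradient, so the left side equals $\mathbb E(\nabla\tilde h(B))_{ii}$. Almost surely $\nabla\tilde h(BO)=\sum_j\partial_jh(\mu)u_jv_j^\top$. Write its first $s$ rows as $[R_1,R_2]$. The first $s$ rows of $\nabla\tilde h(B)$ are then $R_1O_1^\top+R_2O_2^\top$.

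Changing the sign of $N_2$ changes the sign of $R_2$, so the second term has mean zero on $\mathcal G$. For the first term, $\mu_ju_{j,1}=Tv_{j,1}$ gives $R_1=T\Psi$, while $O_1^\top=T^{-1}B_1$. ∎

**Lemma 2.** *Suppose $s\le m$, $s+p\le n$, $s+q\le d$, $x\in[1,\kappa]^s$ and $\varepsilon\le c$. Then*
$$
\big|\partial_{x_i}\mathbb E\,\mathrm{Tail}_s(B)-2\sigma^4pq\,x_i^{-3}\big|\le C\varepsilon b .
$$

*Proof.* Let $\Sigma=\mathrm{diag}(x)\in\mathbb R^{s\times s}$, $a=\sigma^2(s+q)$, $Y=N_2^\top N_1$, and
$$
\varrho=\|T^2-aI-\Sigma^2\|+\|B_{11}-\Sigma\|+\|N_1\|^2+\|N_2N_2^\top-aI\|+\|Y\|.
$$
The Gaussian bounds of Section A.2 show that $\varrho$ also satisfies (10). Take $\mathcal G=\{\varrho\le\eta\}$ for a small constant $\eta$.

On $\mathcal G$, the diagonal blocks of $(BO)^\top BO$ satisfy $T^2+N_1^\top N_1\succeq(a+1-\varrho)I$ and $N_2^\top N_2\preceq(a+\varrho)I$. The lower off-diagonal block is $Y$. By the Davis–Kahan theorem, the top-$s$ eigenspace is spanned by $\left[\begin{smallmatrix}I\\ \Xi\end{smallmatrix}\right]$ with $\|\Xi\|\le C\varrho$. Invariance of this space means
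$$
Y+N_2^\top N_2\Xi=\Xi\,(T^2+N_1^\top N_1+Y^\top\Xi).
$$
The matrix in parentheses is $aI+\Sigma^2+O(\varrho)$, hence invertible. So $\mathrm{col}(\Xi)\subseteq\mathrm{col}(N_2^\top)$, and on the latter space $N_2^\top N_2=aI+O(\varrho)$. Cancelling $a\Xi$ gives
$$\Xi=Y\Sigma^{-2}+O(\varrho\|Y\|).$$

Null vectors of $BO$ vanish in their first $s$ coordinates. For $h=\sum z_j^2$ we therefore have
$$
\Psi=2\big[I-(I+\Xi^\top\Xi)^{-1}\big]=2\Sigma^{-2}Y^\top Y\Sigma^{-2}+O(\varrho\|Y\|^2).
$$
The diagonal matrix $T_0=(aI+\Sigma^2)^{1/2}\succeq I$ has condition number at most $\kappa$, and $\|T-T_0\|\le\varrho$. Thus, on $\mathcal G$,
$$
T\Psi T^{-1}B_{11}=2T_0\Sigma^{-2}Y^\top Y\Sigma^{-2}T_0^{-1}\Sigma+O(\varrho\|Y\|^2).
$$
Since $\mathbb EY^\top Y=\sigma^4pq\,I$, the main term has mean $2\sigma^4pq\,\Sigma^{-3}$.

Finally, $\mathbb E\|Y\|^4\le Cb^2$ by Gaussian hypercontractivity, and $|(\nabla\mathrm{Tail}_s(B))_{ii}|\le2\|Be_i\|$ has bounded second moment. By Cauchy–Schwarz and (10), the remainder and the contributions of $\mathcal G^c$ are $O(\varepsilon b)$. ∎

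## B Proof of Theorem 1

We replace $L$ by a smooth surrogate, control its mean and its fluctuation, and compare its minimizer with that of a quadratic.

With $N=A_k^\star A_k^{\star\top}+M$, set
$$
f_k(F,M)=\max_\Pi\mathrm{tr}(\Pi N)-\max_{\Pi\succeq P_F}\mathrm{tr}(\Pi N)\ge0 .
$$
By (6), $L(F)$ equals $\mathrm{avg}_kf_k(F,M_k)$ up to a term free of $F$. Also $f_k(F,0)=\mathrm{Tail}_{r_k}(P_F^\perp A_k^\star)$.

Fix a small constant $\rho$, and let $\eta=\rho^2/(8m)$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. Define
$$
\omega(M)=\chi(\|M\|^2/\eta^2),\qquad \chi_k(F)=\chi(\|F^\top F-I\|_{\mathrm F}^2/\rho^2)\,\chi(\|P_k^\perp F\|_{\mathrm F}^2/\rho^2),
$$
$$
\bar f_k=\omega\chi_kf_k+(1-\chi_k)\rho^2/2,\qquad \bar L(F)=\mathrm{avg}_k[\bar f_k(F,M_k)-\bar f_k(U^\star,M_k)].
$$
In the next three lemmas, $D=F-U^\star$, $\delta=\|D\|_{\mathrm F}$ and $t=t(D)$. We call $F$ *local* if $D\in\mathcal T$ and $\delta\le\rho$. The proofs are deferred to Sections B.2–B.4.

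**Lemma 3.** *There is a random $\Lambda_0\ge0$ with $\mathbb E\Lambda_0\le C\varepsilon b$ such that $L(F)-L(U^\star)-\bar L(F)$ is at least $-\Lambda_0\delta$ for orthonormal $F$, and at most $\Lambda_0\delta$ in absolute value for local $F$.*

**Lemma 4.** *For orthonormal $F$, $\mathbb E\bar L(F)\ge ct^2-Cb\delta$. Moreover, there is a symmetric operator $\mathcal Q$ on $\mathcal T$ with $(1-C\varepsilon)\mathcal H\preceq\mathcal Q\preceq(1+C\varepsilon)\mathcal H$ such that, for local $F$,*
$$
|\mathbb E\bar L(F)-\langle D,\mathcal QD\rangle+2\langle\beta,D\rangle|\le C\delta(t^2+b\delta+\varepsilon b).
$$

**Lemma 5.** *Let $Z=\bar L-\mathbb E\bar L$, and let $\ell$ be its differential at $U^\star$. Then $\mathbb E\ell(D)^2\le C\tau^2(t^2+\varepsilon^2\delta^2)/K$. There are random $\Lambda_1,\Lambda_2\ge0$ with $\mathbb E\Lambda_1^2\le C\varepsilon^2/K$ and $\mathbb E\Lambda_2^2\le C\tau^2\varepsilon^2/K$ such that, whenever $\delta\le2\sqrt r$,*
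$$
|\ell(D)|\le\Lambda_1t+\Lambda_2\delta,\qquad|Z(F)-\ell(D)|\le\delta(\Lambda_1t+\Lambda_2\delta).
$$

We now prove the theorem. Put $\zeta=\Lambda_0+\Lambda_1^2+\Lambda_2+\varepsilon b$, $\bar\zeta=\zeta/\theta$ and $\bar b=b/\theta$. The lemmas give
$$\mathbb E\bar\zeta\le C(\mathcal E+\varepsilon\bar b).$$

**Step 1: the quadratic problem.** Let $\Delta_0$ minimize $Q(\Delta)=\langle\Delta,\mathcal Q\Delta\rangle-2\langle\beta,\Delta\rangle+\ell(\Delta)$ over $\mathcal T$. Write $\ell=-2\langle\xi,\cdot\rangle$ on $\mathcal T$, so that $\Delta_0=\mathcal Q^{-1}(\beta+\xi)$, and let $v=\|\mathcal Q^{-1}\xi\|_{\mathrm F}$. Since $\|\mathcal Q^{-1}-\mathcal H^{-1}\|\le C\varepsilon/\theta$,
$$
\|\Delta_0-\Delta^\flat\|_{\mathrm F}\le v+C\varepsilon\bar b. \tag{11}
$$
Let $\mathcal V$ be spanned by the eigenvectors of $\mathrm{avg}_kP_k^\perp$ with eigenvalue at most $1/2$. As $\mathrm{tr}(\mathrm{avg}_kP_k)\le m$, we have $\dim\mathcal V\le2m$. By (2), all eigenvalues of $\mathcal Q$ are at least $\theta/2$, and at most $2mr$ of them are below $1/4$. Lemma 5 gives $\mathbb E\,\xi\otimes\xi\preceq C\tau^2(\mathcal Q+\varepsilon^2I)/K$. Hence
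$$
\mathbb Ev^2\le\frac{C\tau^2}K\big(\mathrm{tr}\,\mathcal Q^{-1}+\varepsilon^2\mathrm{tr}\,\mathcal Q^{-2}\big)\le\frac{C\tau^2}K\Big(n+\frac1\theta+\frac{\varepsilon^2}{\theta^2}\Big)\le C\mathcal E^2 .
$$

**Step 2: localization.** Work on the event $\bar\zeta+\bar b\le c_1$, for a small constant $c_1$. Choose the orthonormal basis $F$ of $\mathrm{col}(\widehat U)$ for which $U^{\star\top}F$ is positive semidefinite. Then $\delta\le\sqrt2\|P_{U^\star}^\perp F\|_{\mathrm F}$, so $\theta\delta^2\le2t^2$. Since $L(F)\le L(U^\star)$, Lemmas 3–5 give
$$t^2\le C\big(\Lambda_1t+(\Lambda_0+\Lambda_2+b)\delta\big).$$
It follows that $\delta\le C\sqrt{c_1}$ and $t^2\le C(\zeta+b\delta)$.

Thus $\mathrm{col}(\widehat U)=\mathrm{col}(U^\star+\widehat\Delta)$, where $\widehat\Delta=P_{U^\star}^\perp F(U^{\star\top}F)^{-1}$ satisfies $\|\widehat\Delta\|_{\mathrm F}\asymp\delta$ and $t(\widehat\Delta)\le2t$. The same reasoning applies to $\Delta_0$, starting from $Q(\Delta_0)\le0$. So for both $\Delta\in\{\widehat\Delta,\Delta_0\}$, the point $U^\star+\Delta$ is local and $t(\Delta)^2\le C(\zeta+b\|\Delta\|_{\mathrm F})$.

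**Step 3: comparison.** At both points, Lemmas 3–5 now yield
$$
|L(U^\star+\Delta)-L(U^\star)-Q(\Delta)|\le C\|\Delta\|_{\mathrm F}(\zeta+b\|\Delta\|_{\mathrm F}).
$$
Let $e=\|\widehat\Delta-\Delta_0\|_{\mathrm F}$ and $\delta_0=\|\Delta_0\|_{\mathrm F}\le v+C\bar b$. We have $Q(\widehat\Delta)-Q(\Delta_0)\ge\theta e^2/2$, while $\widehat U$ minimizes $L$. Therefore
$$e^2\le C(\delta_0+e)\big(\bar\zeta+\bar b(\delta_0+e)\big),$$
which implies $e\le C\big(\bar\zeta+(\bar\zeta\delta_0)^{1/2}+\bar b^{1/2}\delta_0\big)$. Combine this with (11) and the expansion
$$\widehat U\widehat U^\top-U^\star U^{\star\top}=\widehat\Delta U^{\star\top}+U^\star\widehat\Delta^\top+O(\|\widehat\Delta\|^2).$$
We obtain
$$
\|\widehat U\widehat U^\top-U^\star U^{\star\top}-\Omega\|\le C\big(v+\bar\zeta+(\bar\zeta\bar b)^{1/2}+\bar b^{3/2}\big).
$$
After enlarging $C$, this also holds when $\bar\zeta+\bar b>c_1$, because the left side is at most $1+C\bar b$. Taking expectations proves (5). Inequality (4) follows if $\bar b\le1$, and is trivial otherwise. ∎

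### B.1 Smoothness of the surrogate

We measure $F$ in Frobenius norm and $M$ in spectral norm. We claim that
$$
\bar f_k(F,M)=\varphi_k(F,M)[P_k^\perp F]+\psi_k(F,M)+(1-\chi_k(F))\rho^2/2, \tag{12}
$$
where $\varphi_k(F,M)$ is a linear functional and the following hold. Constants may depend on the order of differentiation.

- (a) Both $\varphi_k$ and $\psi_k$ are smooth in $F$ and vanish when $\|M\|\ge2\eta$. They and all their $F$-derivatives are bounded and $C$-Lipschitz in $M$.
- (b) For $\psi_k$ and its $F$-derivatives, the local Lipschitz constant at $M$ is at most $C\|M\|$.

Consider symmetric matrices $N$ with $j\le m$ eigenvalues in $(3/4,\kappa^2+1)$ and the rest in $(-1/4,1/4)$. The top-$j$ projector $\Pi(N)$ is an integral of the resolvent over a fixed contour, so its derivatives are bounded in spectral norm. An $i$-th derivative is a limit of finite differences of $2^i$ projectors, so it has rank at most $2^im$. Hence $\mathrm{tr}(\Pi(N)N)$ has derivatives bounded independently of the dimension.

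Suppose $\|F^\top F-I\|$, $\|P_k^\perp F\|$ and $\|M\|$ are below a small constant. Then $N=A_k^\star A_k^{\star\top}+M$ is such a matrix with $j=m_k$. So is $N'=P_F^\perp NP_F^\perp$ with $j=r_k$, by comparison with $(P_kF,0)$ in place of $(F,M)$. In this region
$$f_k=\mathrm{tr}(\Pi(N)N)-\mathrm{tr}(P_FN)-\mathrm{tr}(\Pi(N')N'),$$
so $f_k$ has bounded derivatives of every order.

Put $Y=\Pi(N)^\perp F$. On the support of $\omega\chi_k$, the segment from $F-Y$ to $F$ stays in this region if $\rho$ is small. The function $f_k(\cdot,M)$ attains its minimum $0$ at $F-Y$. Taylor's formula gives $f_k=\mathcal B[Y,Y]$, with
$$\mathcal B=\int_0^1(1-\alpha)\,\nabla_F^2f_k(F-Y+\alpha Y,M)\,d\alpha.$$
Now $Y=P_k^\perp F+JF$, where $J=P_k-\Pi(N)$ is smooth and $\|J\|\le C\|M\|$. The claim follows with
$$\varphi_k=\omega\chi_k\mathcal B[P_k^\perp F+2JF,\cdot\,],\qquad \psi_k=\omega\chi_k\mathcal B[JF,JF].$$

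### B.2 Proof of Lemma 3

We have
$$
f_k-\bar f_k=\omega(1-\chi_k)(f_k-\rho^2/2)+(1-\omega)\big[f_k-(1-\chi_k)\rho^2/2\big].
$$
The first term vanishes for local $F$, including $F=U^\star$. It is nonnegative for orthonormal $F$. Indeed, if $\chi_k<1$ and $\omega>0$, then (7) gives $f_k\ge\rho^2-2m\|M\|\ge\rho^2/2$.

By (8), the second term changes by at most $C(1+\|M\|)1\{\|M\|>\eta\}\,\delta$ between $U^\star$ and $F$. Take $\Lambda_0=C\,\mathrm{avg}_k(1+\|M_k\|)1\{\|M_k\|>\eta\}$ and apply (10). ∎

### B.3 Proof of Lemma 4

Fix $k$. Put $\gamma(F)=\mathbb E\bar f_k(F,M_k)$, $F^\circ=P_kF$ and $Y=P_k^\perp F=P_k^\perp D$. By (a) and (10), the difference $\gamma-\bar f_k(\cdot,0)$ and its derivatives are $O(\varepsilon)$.

The reflection $2P_k-I$ fixes $A_k^\star$ and preserves the noise law and the cutoffs. So $\gamma(F^\circ+\alpha Y)$ and $\bar f_k(F^\circ+\alpha Y,0)$ are even in $\alpha$. Taylor's formula gives
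$$
\gamma(F)-\gamma(F^\circ)=\bar f_k(F,0)-\bar f_k(F^\circ,0)+O(\varepsilon\|Y\|_{\mathrm F}^2), \tag{13}
$$
$$
\gamma(F)-\gamma(F^\circ)=\tfrac12\nabla^2\gamma(U^\star)[Y,Y]+O(\delta\|Y\|_{\mathrm F}^2). \tag{14}
$$

Suppose $F$ is local, or is orthonormal with $\|Y\|_{\mathrm F}\le\rho$. Then $\chi_k(F)=\chi_k(F^\circ)=1$. By (8) and (10), removing $\omega$ changes $\gamma(F^\circ)-\gamma(U^\star)$ by $O(\varepsilon b\delta)$. What remains is
$$\mathbb E\,\mathrm{Tail}_{r_k}(P_{F^\circ}^\perp A_k)-\mathbb E\,\mathrm{Tail}_{r_k}(P_{U^\star}^\perp A_k).$$
Both projected signals have rank exactly $r_k$. Their singular values lie in $[1,\kappa]$ and differ by $O(\delta)$. Integrating Lemma 2 between them gives
$$
\gamma(F^\circ)-\gamma(U^\star)=-\sigma^4p_kq_k[w_k(F^\circ)-w_k(U^\star)]+O(\varepsilon b\delta). \tag{15}
$$

For orthonormal $F$ with $\|Y\|_{\mathrm F}\le\rho$, relations (7), (13) and (15) give $\gamma(F)-\gamma(U^\star)\ge\|Y\|_{\mathrm F}^2/2-Cb\delta$. If instead $\|Y\|_{\mathrm F}>\rho$, then $\gamma(F)-\gamma(U^\star)\ge\rho^2/2-C\varepsilon\ge c\|Y\|_{\mathrm F}^2$. Averaging over $k$ proves the first claim.

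For the second claim, define $\langle D,\mathcal QD\rangle$ as the average over $k$ of the quadratic term in (14). By (9), that term is $\langle Y,YS_k\rangle+O(\varepsilon\|Y\|_{\mathrm F}^2)$. Together with (2), this gives the comparison with $\mathcal H$. Again by (9), the right side of (15) is $-2\sigma^4p_kq_k\langle\beta_k,D\rangle+O(b\delta^2+\varepsilon b\delta)$. Add (14) and average. ∎

### B.4 Proof of Lemma 5

By (12), $Z(F)=Z_1(F;D)+Z_2(F)-Z_2(U^\star)$. Here $Z_1(F;X)$ is the centered average of $\varphi_k(F,M_k)[P_k^\perp X]$, and $Z_2(F)$ is the centered average of $\psi_k(F,M_k)$. Thus
$$\ell(D)=Z_1(U^\star;D)+\nabla Z_2(U^\star)[D].$$

Where $\|M_k\|\le2\eta$, the map $E_k/\sigma\mapsto M_k$ has local Lipschitz constant at most $2\sigma\|A_k\|\le C\tau$. The Gaussian Poincaré inequality, together with (a), (b) and (10), gives the bound on $\mathbb E\ell(D)^2$.

**All directions.** Consider functions of $M_k$ that are $a_k$-Lipschitz and vanish for $\|M_k\|\ge2\eta$. By Gaussian concentration, their centered average has sub-Gaussian norm at most $C\tau(\mathrm{avg}_ka_k^2/K)^{1/2}$.

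Apply this to increments of the process $\nabla_FZ_1(F;X)[X']$. The index set is given by $\|F-U^\star\|_{\mathrm F}\le2\sqrt r$, $X\in\mathcal T$ with $t(X)\le1$, and $\|X'\|_{\mathrm F}\le1$. By (a), we may take
$$
a_k=C\|P_k^\perp(X-\tilde X)\|_{\mathrm F}+C\|P_k^\perp X\|_{\mathrm F}\big(\|F-\tilde F\|_{\mathrm F}+\|X'-\tilde X'\|_{\mathrm F}\big).
$$
The increments are therefore sub-Gaussian with constant $C\tau/\sqrt K$ for the product metric on three Euclidean balls, one of them in the norm $t$. Each ball has dimension at most $nr$. Dudley's inequality [Ver18, Theorem 8.1.6] bounds the $L^2$ norm of the supremum of the absolute value by $C\tau\sqrt{n/K}$.

The same argument applies to $Z_1(U^\star;X)$, $\nabla Z_2(F)[X']$ and $\nabla^2Z_2(F)[X',X'']$, with $\|X''\|_{\mathrm F}\le1$. Let $\Lambda_1$ be a large constant times the sum of these four suprema.

**Nearly shared directions.** Restrict $Z_2$ to the ball $\{U^\star+X:\mathrm{col}(X)\subseteq\mathcal V,\ \|X\|_{\mathrm F}\le2\sqrt r\}$, with $\mathcal V$ as in Step 1. This ball has dimension at most $2mr$. By the Poincaré inequality, (b) and (10), each partial derivative of order at most $mr+3$ has second moment at most $C\tau^2\varepsilon^2/K$. Integrating over the ball and using the Sobolev embedding $H^{mr+3}\subset C^2$, we get the same bound for the $C^2$ norm. Let $\Lambda_2$ be a large constant times that norm.

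**Conclusion.** Split $D=D_1+D_2$ with $D_1=P_{\mathcal V}D$, so that $\|D_2\|_{\mathrm F}\le\sqrt2\,t$. This gives the bound on $|\ell(D)|$. Moreover,
$$
\begin{aligned}
Z(F)-\ell(D)={}&\big[Z_1(F;D)-Z_1(U^\star;D)\big]+\big[Z_2(U^\star+D_1)-Z_2(U^\star)-\nabla Z_2(U^\star)[D_1]\big]\\
&+\int_0^1\big(\nabla Z_2(U^\star+D_1+\alpha D_2)-\nabla Z_2(U^\star)\big)[D_2]\,d\alpha .
\end{aligned}
$$
The second bracket is bounded by $\Lambda_2\delta^2$, and the other two terms together by $\Lambda_1\delta t$. ∎

## C Proof of Theorem 2

In this section constants may depend on $h$ and on the signals. For $x\in\mathbb R^s$ and $y\in\mathbb R^\nu$, let $\Phi(x,y)=\mathbb E\tilde h(\mathrm{diag}(x,y)+G)$. Let $G_0$ be a standard Gaussian $p\times q$ matrix, and put
$$
z=\mathrm{sv}(G_0),\qquad\Phi_0=\mathbb Eh(z),\qquad c_h=\mathbb E\sum_jz_j\partial_jh(z)>0 .
$$
Gaussian integration by parts gives $c_h=\mathrm{Cov}(h(z),\|z\|^2)$.

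**Lemma 6.** *Let $\min_ix_i\to\infty$ with $\max_ix_i/\min_ix_i$ bounded. Then:*

1. *$\Phi(x,0)\to\Phi_0$. If $y\to0$, then $\Phi(x,y)-\Phi(x,0)=\big(\frac{c_h}{2pq}+o(1)\big)\|y\|^2$.*
2. *$\partial_{x_i}\Phi(x,0)=(c_h+o(1))\,x_i^{-3}$.*
3. *If $y$ converges to a nonzero point of $[0,\infty]^\nu$, then $\liminf\Phi(x,y)>\Phi_0$.*

We first deduce the theorem. Let $x_k(U)$ be the first $s$ singular values of $U_\perp^\top A_k^\star$, and let $y_k(U)$ be the remaining ones. Then $x_k(U)\in[1,\kappa]^s$, and
$$
\mathbb EL_h(U)=\mathrm{avg}_k\,\Phi\big(x_k(U)/\sigma,\;y_k(U)/\sigma\big).
$$
Since $\mathbb EL_h(U_\sigma)\le\mathbb EL_h(U^\star)\to\Phi_0$, parts 1 and 3, applied along subsequences, force $y_k(U_\sigma)=o(\sigma)$ for every $k$. By (7) and (2), $\mathrm{col}(U_\sigma)=\mathrm{col}(U^\star+\Delta_\sigma)$ with $\Delta_\sigma\in\mathcal T$ and $\Delta_\sigma=o(\sigma)$.

Take any $\Delta=o(\sigma)$ in $\mathcal T$, and let $F=U^\star+\Delta$. By parts 1 and 2, the $k$-th summand at $F$ exceeds its value at $U^\star$ by
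$$
\frac{c_h+o(1)}{2pq\sigma^2}\,\mathrm{Tail}_s(P_F^\perp A_k^\star)-\frac{c_h\sigma^2}2\big[w_k(F)-w_k(U^\star)\big]+o(\sigma^2\|\Delta\|).
$$
Using (9) and averaging, we get
$$
\frac{2pq\sigma^2}{c_h}\big[\mathbb EL_h(F)-\mathbb EL_h(U^\star)\big]=\langle\Delta,\mathcal H\Delta\rangle-2\langle\beta,\Delta\rangle+o\big(\|\Delta\|^2+\sigma^4\|\Delta\|\big).
$$
Comparing $\Delta_\sigma$ with $0$ gives $\Delta_\sigma=O(\sigma^4)$. Comparing it with $\Delta^\flat$ then gives $\langle\Delta_\sigma-\Delta^\flat,\mathcal H(\Delta_\sigma-\Delta^\flat)\rangle=o(\sigma^8)$. Hence $\Delta_\sigma=\Delta^\flat+o(\sigma^4)$, which proves the theorem. ∎

### C.1 Proof of Lemma 6

We use the following *block limit*. Suppose the smallest singular value of a leading square block diverges, while the other three blocks converge. Then the leading singular values of the whole matrix diverge, and the others converge to those of the limiting lower right block. This holds because the outer factors in the block $LDU$ factorization tend to the identity.

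**Part 1.** The residual singular values are at most $\|y\|+\|G\|$. Differentiating the Gaussian density gives
$$
\partial_{y_i}\partial_{y_j}\Phi=\mathbb E\big[\tilde h(\mathrm{diag}(x,y)+G)\,(G_{s+i,s+i}G_{s+j,s+j}-1_{i=j})\big].
$$
By the block limit and dominated convergence, $\Phi(x,0)\to\Phi_0$. In the same way, as $y\to0$ the display tends to $\mathbb E[h(z)((G_0)_{ii}(G_0)_{jj}-1_{i=j})]$. By invariance under signed permutations of rows and columns, this equals $1_{i=j}\,c_h/(pq)$. Since $\Phi$ is even in $y$, Taylor's formula completes the proof.

**Part 2.** Passing to a subsequence, write $x=\alpha x^\circ$ with $\alpha\to\infty$ and $\mathrm{diag}(x^\circ)\to\Sigma\succ0$. Use Lemma 1 with $\sigma=1$. Realize $N_1$, $N_2$ and the noise $G_1$ in $B_1$ on one probability space for all $\alpha$. Let $\mathcal G=\{\|G_1\|+\|[N_1,N_2]\|\le c\alpha\}$ for a small $c$.

Interlacing gives $\mu_j\le\|[N_1,N_2]\|$. So $\nabla\tilde h(B)$ is bounded by a polynomial in this norm, and $\mathcal G^c$ contributes $o(\alpha^{-3})$. On $\mathcal G$, the singular vector equations give
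$$
u_{j,1}=-(T^2-\mu_j^2I)^{-1}TN_1^\top u_{j,2},\qquad v_{j,1}=-\mu_j(T^2-\mu_j^2I)^{-1}N_1^\top u_{j,2},
$$
$$
(N_2N_2^\top-\mu_j^2I)u_{j,2}=\mu_j^2N_1(T^2-\mu_j^2I)^{-1}N_1^\top u_{j,2}.
$$
Almost surely, $T/\alpha\to\Sigma$ and $B_{11}/\alpha\to\Sigma$. Also $\mu\to z':=\mathrm{sv}(N_2)$, whose entries are distinct and positive. The equations show that $u_{j,1}\to0$ and that $u_{j,2}$ converges, up to sign, to the $j$-th left singular vector $a_j$ of $N_2$. Therefore
$$
\alpha^3\,T\Psi T^{-1}B_{11}\to\Sigma^{-1}N_1^\top\Big(\sum_jz_j'\,\partial_jh(z')\,a_ja_j^\top\Big)N_1\Sigma^{-2}.
$$
On $\mathcal G$ the left side is dominated by a polynomial in $\|[N_1,N_2]\|$. Since $N_1$ is independent of $N_2$, the limit has mean $c_h\Sigma^{-3}$.

**Part 3.** We follow the correlation argument of [PO80]. The FKG inequality [KR80] states that if a density $f$ satisfies $f(z\vee z')f(z\wedge z')\ge f(z)f(z')$, then square-integrable nondecreasing functions are nonnegatively correlated under $f$. The density of $z$ is proportional to
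$$\prod_jz_j^{|p-q|}e^{-z_j^2/2}\prod_{i<j}(z_i^2-z_j^2)_+$$
on the positive orthant, and each factor satisfies this condition.

The law of $\mathrm{sv}(\mathrm{diag}(y)+G_0)$ has density $e^{-\|y\|^2/2}\,\mathbb E_O\cosh X_z$ relative to that of $z$. Here $X_z=\langle\mathrm{diag}(y),O\,\mathrm{diag}(z)\,O'\rangle$, and $\mathbb E_O$ averages over independent Haar orthogonal matrices $O,O'$. The function $z\mapsto\mathbb E_O[\cosh X_z-X_z^2/2]$ is convex and even in each coordinate, hence nondecreasing on the orthant. Also $\mathbb E_OX_z^2=\|y\|^2\|z\|^2/(pq)$. So for any nondecreasing $g$ of polynomial growth,
$$
\mathbb Eg\big(\mathrm{sv}(\mathrm{diag}(y)+G_0)\big)-\mathbb Eg(z)\ge\frac{\|y\|^2e^{-\|y\|^2/2}}{2pq}\,\mathrm{Cov}\big(g(z),\|z\|^2\big)\ge0. \tag{16}
$$
If the limit of $y$ is finite, the claim follows from the block limit, dominated convergence, and (16) with $g=h$.

Otherwise, $j\ge1$ coordinates of $y$ diverge and the others tend to some $y'$. Put $h_j(w)=\lim_{R\to\infty}h(R,\dots,R,w)$, which may be infinite, and let $G'$ be standard Gaussian of size $(p-j)\times(q-j)$. Use the block limit, Fatou's lemma, and (16) in this smaller size for truncations of $h_j$. They give
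$$
\liminf\Phi(x,y)\ge\mathbb Eh_j\big(\mathrm{sv}(\mathrm{diag}(y')+G')\big)\ge\mathbb Eh_j(\mathrm{sv}(G')).
$$
Let $G^{(\alpha)}$ be $G_0$ with its first $j$ rows multiplied by $\alpha\ge1$. Its singular values are nondecreasing in $\alpha$. By the rotation in Section A.3 and the block limit, the last $\nu-j$ of them converge to a copy of $\mathrm{sv}(G')$. Hence
$$\mathbb Eh_j(\mathrm{sv}(G'))\ge\mathbb Eh(\mathrm{sv}(G^{(\alpha)}))\qquad\text{for all }\alpha\ge1.$$
At $\alpha=1$ the right side equals $\Phi_0$. By exchangeability of the rows, its derivative there is $jc_h/p>0$. This gives the strict inequality. ∎

## D Proof of Theorem 3

By (6), $L(U)=\mathrm{avg}_k\|A_k\|_{\mathrm F}^2-J(U)$, where
$$
J(U)=\mathrm{avg}_k\max_{\Pi\succeq P_U}\|\Pi A_k\|_{\mathrm F}^2=\mathrm{avg}_k\Big[\|U^\top A_k\|_{\mathrm F}^2+\sum_{i\le s}\sigma_i^2(U_\perp^\top A_k)\Big].
$$

**The mean.** Let $x=\mathrm{sv}(U_\perp^\top A_k^\star)$, which has at most $r+s$ nonzero entries. Then $\mathbb E\|U^\top A_k\|_{\mathrm F}^2=\|A_k^\star\|_{\mathrm F}^2-\|x\|^2+\sigma^2rd$. In our scaling, the Gaussian case of [BGN12] states that, for fixed $x$ and $i$,
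$$
\sigma_i^2(\mathrm{diag}(x)+\sigma G)-\sigma^2(n+d)\to x_i^2+\pi_\lambda(x_i)\quad\text{in probability},
$$
where $G$ is standard Gaussian of size $(n-r)\times d$. All moments of $\sigma\|G\|$ are bounded, so the expectations converge too. By Weyl's inequality they are equi-Lipschitz on bounded sets of $x$, so the convergence is uniform there. Thus $\mathbb EJ(U)=-L^{(\lambda)}(U)+o(1)$ uniformly in $U$, up to a term free of $U$.

**The fluctuation.** The function $\sqrt{J(U)}$ is $(\sigma/\sqrt K)$-Lipschitz in the standardized noise and has bounded mean. Since $\sigma^2\asymp1/n$, Gaussian concentration gives, for each fixed $u\in(0,1)$ and all large $n$,
$$\mathbb P(|J(U)-\mathbb EJ(U)|>u)\le2e^{-c'nKu^2},$$
with $c'>0$ independent of $U$, $n$ and $K$. The orthonormal $n\times r$ matrices have a $u$-net of size at most $(3\sqrt r/u)^{nr}$. Because $K\to\infty$, the union bound over this net tends to zero.

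By (8), $J$ is Lipschitz in $U$ with constant $3m\,\mathrm{avg}_k\|A_k\|^2$, which has bounded mean. Letting $u\to0$ gives $\sup_U|J(U)-\mathbb EJ(U)|\to0$ in probability. ∎
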